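# The Price of Hidden Human Features in Online Multi-Human Multi-Robot Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear matching bandit, a learner assigns robots with unknown features to humans whose features it observes. We ask what is lost when it observes only the humans' identities. The reward matrix still has low rank, and a count of parameters suggests that little is lost. We show that this fails, already at rank one, when the available pairs change over time. Consider $N$ humans, $K\ge N$ robots and at most $M$ humans per round, so that observed features give regret $\tilde O(d\sqrt{MKT})$. If availability reacts to past assignments, the minimax regret with hidden features is $\min\{MT,\sqrt{MNKT}\}$ up to subpolynomial factors. This is the rate for a matrix with no structure at all. If availability is fixed in advance, a human with $\tau$ visits in a large market still costs $\tau^{3/4-o(1)}$, against $\tilde O(\sqrt\tau)$ with observed features and $K=N$. The proofs use a nested Ruzsa–Szemerédi construction and a new second-moment inequality for adaptively chosen observations.

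## 1 Introduction

Warehouses, rescue teams and teleoperation centers repeatedly pair people with robots, and must learn from the outcomes which pairs work well. Guo, Yang and Shi (2026) model this as a linear matching bandit. The mean reward of a pair is the inner product of a human feature and a robot feature in $\mathbb R^d$, and the humans change from round to round. Their algorithm `LinMatch` has regret $\tilde O(d\sqrt{MKT})$. In a balanced market this is $\tilde O(d\sqrt T)$ per team, however large the market is.

The guarantee assumes that human features are observed. Skill and working style are hard to measure, so one would like to learn them too. This looks inexpensive. A population of $N\le K$ returning humans at most doubles the number of unknowns, and low-rank methods are known to help when every pair is always available (Jain and Pal, 2023; Tang et al., 2026).

In practice a robot may be charging, out of range, or barred by a rotation rule. `LinMatch` handles such restrictions at no cost. We show that they make hidden features polynomially more expensive.

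A proof faces two obstacles. First, a rank-one matrix that matters to many humans has many large entries, and random sampling normally finds them. The available pairs must therefore contain a large valuable matching and almost no other informative entry. Second, the learner can pool weak evidence across many pairs and choose each test in light of the earlier ones.

**Major Contributions.**

- **The minimax regret under adaptive availability.** For all $M\le N\le K$, $d\ge1$ and $T\ge 1$, it is $\min\{MT,\sqrt{MNKT}\}$, up to a factor $N^{o(1)}$ and a logarithm (Theorem 1). Ignoring the low rank is essentially optimal, and at fixed $d$ and long horizons, hiding the human features costs a factor $N^{1/2-o(1)}$, up to logarithms. The hard environment only imposes a known quota on each pair.
- **No square-root rate under oblivious availability.** With a schedule fixed in advance, the regret is at least $N\tau^{3/4-\eta}$, where $\tau=MT/N$, once $N$ is a large enough power of $\tau$ (Theorem 2). This excludes both the $\sqrt\tau$ rate of `LinMatch` and the $\tau^{2/3}$ rate of explore-then-commit matrix completion.
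- **A second-moment method for adaptive learners.** We bound the likelihood ratio of a rank-one sign model by a weighted count of cycles in the graph that the learner actually queries (Lemma 2).

We also show that a fixed list of permitted matchings can force regret $K^{5/4-o(1)}\sqrt T$ (Theorem 3).

## 2 Related Work

Table 1 places the results among the closest bounds.

| Work | Setting | Regret |
|---|---|---|
| Guo et al. (2026) | Observed human features | $\tilde O(d\sqrt{MKT})$ |
| Kveton et al. (2015) | No structure | $\tilde O(\sqrt{MNKT})$ |
| Jain and Pal (2023)† | Hidden, incoherent, no constraints | $\tilde O(KT^{2/3})$; $\tilde O(K\sqrt T)$ at rank one |
| Erginbas et al. (2023) | Hidden, changing capacities, users may decline | $\tilde O((dK)^{1/4}(NKT)^{3/4})$ |
| **Theorem 1** | Hidden, adaptive availability | $N^{-o(1)}\min\{MT,\sqrt{MNKT}\}$, nearly tight |
| **Theorem 2**† | Hidden, oblivious availability, $T\le K^{c(\eta)}$ | at least $KT^{3/4-\eta}$ |
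| **Theorem 3**† | Hidden, fixed list of matchings | at least $K^{5/4-o(1)}\sqrt T$ |

*Table 1. Rows marked † are stated for $M=N=K$.*

**Linear Bandits with Changing Actions.** With observed features, optimism accommodates arbitrary feasible sets in each round (Abbasi-Yadkori et al., 2011; Takemura et al., 2021). Jin (2026) determines the cost of adaptively chosen finite action sets, which is at most polynomial in $d$. Our gaps occur at $d=1$ and grow with the market.

**Low-Rank Bandits.** Sentenac et al. (2021) study rank-one matching, and Tang et al. (2026) study matrix completion under matching constraints. Erginbas et al. (2023) allow capacities and demands to vary over time. Pal et al. (2023) consider per-pair quotas for clustered users, with a benchmark that also consumes quota. We know of no earlier lower bound that separates hidden from observed features polynomially under changing availability.

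**Hidden Combinatorial Structures.** Dense graphs made of large induced matchings are due to Ruzsa and Szemerédi (1978), building on Behrend (1946). Hiding one such matching, also recursively, is a standard device in streaming lower bounds (Goel et al., 2012; Assadi and Sundaresan, 2023). Bounding detectability by the overlap of two random structures follows Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Theorem 2 uses the large independent sets in products of triangles (Alon et al., 2004). Lemma 2 is close in spirit to information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020), which treats a fixed observation graph.

## 3 Problem Setting

There are $N$ humans and $K$ robots, with $1\le M\le N\le K$. Human $i$ has a feature $X_i\in\mathbb R^d$ and robot $k$ has a feature $\theta_k\in\mathbb R^d$. All features have norm at most one, and none is observed.

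In round $t$ the learner sees a set $G_t\subseteq[N]\times[K]$ of available pairs, involving at most $M$ humans. It chooses a matching $A_t\subseteq G_t$. For each $(i,k)\in A_t$ it observes $X_i^\top\theta_k+\epsilon_{i,t}$. Given the past and $A_t$, the noises are independent, centered and $1$-sub-Gaussian. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{A}\sum_{(i,k)\in A}X_i^\top\theta_k-\sum_{(i,k)\in A_t}X_i^\top\theta_k\Big),$$

where the maximum is over matchings $A\subseteq G_t$.

Availability is *oblivious* if $G_1,\dots,G_T$ are fixed in advance and revealed one at a time. It is *adaptive* if $G_t$ may depend on the past. We write $R^{\rm obl}$ and $R^{\rm ad}$ for the minimax regrets.

A human may be left unassigned. Equivalently, each human has a private idle robot with zero feature, which at most doubles $K$. For $M=1$, the set $G_t$ is just one human together with the robots on duty.

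All our lower bounds use $d=1$ and rewards in $\{-1,1\}$, so they hold for every $d$. They draw the instance at random, and averaging then gives a fixed hard instance for each policy.

## 4 Two Optimistic Algorithms

Both algorithms give each available pair an index and play a matching of maximum total index.

**Hidden features.** A pair used $n\ge1$ times has index equal to its empirical mean plus $\sqrt{8\ln(2KT)/n}$. An unused pair has index $1$. This is the combinatorial UCB rule (see Kveton et al., 2015), and it ignores the rank.

**Observed human features.** The index is the `LinMatch` upper confidence bound, computed by a separate ridge regression for each robot with regularization $1$.

## 5 Theoretical Results

### 5.1 Regret Upper Bounds

The following baselines are standard. All proofs are in the Appendix.

**Proposition 1.** *Under adaptive availability, the first algorithm has regret $O(\min\{MT,\sqrt{MNKT\ln(2KT)}\})$. The second has regret $O(d\sqrt{MKT}\ln(2KT))$.*

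### 5.2 Regret Lower Bound under Adaptive Availability

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le M\le N\le K$, $d\ge1$ and $T\ge1$,*

$$e^{-C\ln^{2/3}(2N)}\min\{MT,\sqrt{MNKT}\}\ \le\ R^{\rm ad}\ \le\ C\min\{MT,\sqrt{MNKT\ln(2KT)}\}.$$

The environment fixes a graph $G$ and a quota $B$. It invites random humans and offers them their pairs in $G$ that have been used fewer than $B$ times. It never looks at rewards or features.

A matching $F\subseteq G$ is *induced* if $G$ has no other edge between the vertices that $F$ covers. Features supported on these vertices give zero mean to all of $G\setminus F$. We give the edges of $F$ means $\pm\Delta$ with random signs, so only a test for excess variance can locate them.

Choosing $F$ among the matchings of an ordinary Ruzsa–Szemerédi graph is not enough. There are few candidates, and the learner can pool its test over all edges of each one. We need a distribution under which two independent matchings overlap almost as little as two random sets of pairs.

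**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds with $\rho=e^{C_1\ln^{2/3}(2N)}$. For all $N\le K$, there are a graph $G\subseteq[N]\times[K]$ and a random induced matching $F\subseteq G$ of fixed size $m\ge N/\rho$ such that, for an independent copy $F'$,*

$$\mathbb E\big[\,|F\cap F'|\,e^{|F\cap F'|/\rho}\,\big]\le\frac{\rho\,m^2}{NK}.$$

### 5.3 Regret Lower Bound under Oblivious Availability

In Theorem 1 the benchmark depends on which pairs the learner has used up, as is usual with adaptive action sets. In the next theorem the schedule does not depend on the learner, so a policy that knew the features would earn the benchmark in full.

**Theorem 2.** *For every $\eta>0$ there is a constant $C_\eta$ such that the following holds. Let $1\le M\le N\le K$ and $\tau=MT/N$. If $\tau\ge C_\eta$ and $N\ge\tau^{C_\eta}$, then*

$$R^{\rm obl}\ \ge\ N\,\tau^{3/4-\eta}.$$

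Taking $M=N=K$ and $T=\lfloor K^{1/C_\eta}\rfloor$ gives the following.

**Corollary 1.** *For $\gamma<3/4$, no policy has regret $K^{1+o(1)}T^\gamma$ on all oblivious rank-one instances with $M=N=K$.*

The schedule offers each human one pair for each of many hypotheses. Only pairs of the true hypothesis have nonzero means, and these have the form $\Delta\sigma_u\sigma_v$ for random vertex signs $\sigma$. The rewards along any forest are then independent fair coins, so all evidence comes from cycles. The pairs of each hypothesis form a graph in which small sets expand. A learner that divides its effort among the hypotheses therefore closes too few cycles in the true one.

The learner chooses its graph using the rewards it has seen, so the usual second-moment computation does not apply. The next lemma overcomes this. Call a set of edges *even* if every vertex has even degree in it.

**Lemma 2.** *Let $V$ be a set of $\nu\ge2$ vertices, $w\in[1/\nu,1]$ and $\Delta=\sqrt w/(40\ln\nu)$. A deterministic procedure adaptively queries distinct pairs $e=\{u,v\}\subseteq V$ and receives answers $\xi_e\in\{-1,1\}$. Under $\mathbb P_0$ the answers are independent fair coins. Under $\mathbb P$, a vector $\sigma$ is drawn uniformly from $\{-1,1\}^V$, and given $\sigma$ the answers are independent with means $\Delta\sigma_u\sigma_v$.*

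*Let $H$ be the set of queried pairs, let $\Lambda=d\mathbb P/d\mathbb P_0$ be the likelihood ratio of the transcript, and put*

$$W=\sum_{\emptyset\ne E\subseteq H,\ E\text{ even}}w^{|E|}.$$

*Then $\mathbb E_0[(\Lambda-1)^2/W]\le1$, with the convention $0/0=0$.*

For $N=K$, the hard matrices of Theorems 1 and 2 have condition number one and incoherence at most $N^{o(1)}$ and $2\tau^\eta$, respectively. The difficulty does not come from a few isolated large entries.

### 5.4 Regret Lower Bound for a Fixed List of Matchings

If constraints couple different pairs, a polynomial gap appears at all long horizons, even though nothing changes over time.

**Theorem 3.** *For $M=N=K$ there is a fixed family of matchings, closed under taking subsets, with the following property. If the learner and the benchmark are both restricted to this family, the minimax regret at rank one is at least $K^{5/4-o(1)}\sqrt T$ for every $T\ge K$.*

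## 6 Conclusion

Once availability changes, observed human features are essential to the regret guarantee of linear matching bandits. Under adaptive availability, rank-one structure improves on treating all pairs separately by at most a subpolynomial factor. Under oblivious availability, the regret per human in large markets has exponent at least $3/4$.

We have not shown that $3/4$ is the right exponent. Theorem 2 also relies on binary rewards and on a horizon that is a small power of the market size. Long oblivious horizons remain open, as does the case where the humans change but every robot is available to all of them.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*

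Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.*

Alon, N., Dinur, I., Friedgut, E., and Sudakov, B. (2004). Graph products, Fourier analysis and spectral techniques. *Geom. Funct. Anal.*

Arias-Castro, E., Candès, E., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*

Assadi, S. and Sundaresan, J. (2023). Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. *FOCS*.

Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.

Burkholder, D. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

Erginbas, Y. E., Phade, S., and Ramchandran, K. (2023). Interactive learning with pricing for optimal and stable allocations in markets. *AISTATS*.

Goel, A., Kapralov, M., and Khanna, S. (2012). On the communication and streaming complexity of maximum bipartite matching. *SODA*.

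Guo, Y., Yang, X. J., and Shi, C. (2026). A linear matching bandit approach to online multi-human multi-robot matching. arXiv:2606.29221.

Jain, P. and Pal, S. (2023). Online low rank matrix completion. *ICLR*. arXiv:2209.03997.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.

Pal, S., Suggala, A., Shanmugam, K., and Jain, P. (2023). Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. *NeurIPS*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*

Ruzsa, I. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.

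Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. (2021). Pure exploration and regret minimization in matching bandits. *ICML*.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. (2021). Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.

Tang, Z., Chen, W., and Xu, K. (2026). Match made with matrix completion: efficient learning under matching interference. arXiv:2601.06982.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# Appendix

## A Summary of Major Notation

| Notation | Description |
|---|---|
| $N,K,M,T$ | Numbers of humans, robots, humans per round, and rounds |
| $\tau$ | $MT/N$, the number of visits per human |
| $\Delta$ | Magnitude of a nonzero mean reward |
| $\mathbb P,\ \mathbb P_0$ | Law of the hard instance, and law with fair-coin rewards |
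| $\lVert\cdot\rVert$ | Operator norm of a matrix |
| $\lVert\cdot\rVert_p$ | $L^p$ norm on a probability space |

## B Technical Lemmas

We use three known inequalities.

**(I1)** (Burkholder, 1988, with Doob's inequality.) If $(D_s)$ is a martingale with $D_0=0$ and $p\ge1$, then
$$\big\|\max_sD_s^2\big\|_p\le4p^2\Big\|\sum_s(D_s-D_{s-1})^2\Big\|_p.$$

**(I2)** (Tropp, 2012, Theorem 1.6.) Let $Q_j$ be independent centered $m\times m$ matrices with $\|Q_j\|\le2$. If $\|\sum\mathbb EQ_jQ_j^\top\|$ and $\|\sum\mathbb EQ_j^\top Q_j\|$ are at most $L$, then
$$\mathbb P\Big(\Big\|\sum Q_j\Big\|\ge u\Big)\le2m\exp\Big(-\frac{u^2/2}{L+2u/3}\Big).$$

**(I3)** (Hölder's inequality for Schatten norms.) Let $U$ be symmetric and let $j$ be even. If $j$ designated factors in a product of square matrices equal $U$, then the trace of the product is at most $\operatorname{tr}(U^j)$ times the product of the operator norms of the other factors.

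**Lemma 3** (Behrend; Ruzsa and Szemerédi). *For $b\ge2$ there is a graph $\Gamma\subseteq[3b]\times[3b]$ that is a disjoint union of induced matchings $F_1,\dots,F_b$ of a common size $a$, where $be^{-O(\sqrt{\ln b})}\le a\le b$.*

*Proof.* Behrend (1946) gives a set $S\subseteq[b]$ of this size with no nontrivial three-term progression. Put $F_z=\{(z+u,z+2u):u\in S\}$. An edge determines $u$ and $z$, so these matchings are disjoint. If $(z+u,z+2u')=(z'+u'',z'+2u'')$, then $u+u''=2u'$. Hence $u=u'=u''$ and $z=z'$, so $F_z$ is induced. ∎

**Lemma 4.** *Let $P$ be the transition matrix on $\mathbb Z_3^D$ that adds an independent uniform sign to each coordinate.*

*(i) $P$ is symmetric, $\|P\|=1$, and $\operatorname{tr}(P^j)=(1+2^{1-j})^D$ for even $j$.*

*(ii) Every submatrix formed by at most $\mu3^D$ rows of $P$ has norm at most $\mu^{1/4}$.*

*Proof.* For $D=1$ the eigenvalues are $1,-\frac12,-\frac12$, which gives (i).

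For (ii), we show that $\|Pf\|_4\le\|f\|_2$ under the uniform measure. For $D=1$, write $f=c+f_0$ with $\mathbb Ef_0=0$ and $\mathbb Ef_0^2=s^2$. Then $Pf=c-f_0/2$ and $|f_0|\le\sqrt3s$, so
$$\mathbb E(Pf)^4\le c^4+\tfrac32c^2s^2+\tfrac{\sqrt3}2|c|s^3+\tfrac3{16}s^4\le(c^2+s^2)^2.$$
The last step uses $\frac{\sqrt3}2|c|s^3\le\frac12c^2s^2+\frac38s^4$.

The inequality passes to products. If $P_1$ and $P_2$ satisfy it and act on variables $x$ and $y$, Minkowski's inequality gives
$$\|P_1P_2f\|_4\le\big\|\|P_2f\|_{L^2(x)}\big\|_{L^4(y)}\le\big\|\|P_2f\|_{L^4(y)}\big\|_{L^2(x)}\le\|f\|_2.$$
Finally, $\|\mathbf 1_IPf\|_2\le\mu^{1/4}\|Pf\|_4$ for any set $I$ of measure at most $\mu$. ∎

## C Missing Technical Proofs

### C.1 Proof of Proposition 1

Suppose that each index lies between the true mean and the true mean plus a width. Then the regret of a round is at most the sum of the widths of the pairs played. This holds for any $G_t$.

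For the first algorithm, a union bound over pairs and counts shows that the supposition holds with probability at least $1-1/(KT)$. The width is $2\sqrt{8\ln(2KT)/n}$ after $n\ge1$ uses and $2$ before the first use. If pair $e$ is used $n_e$ times in all, the widths sum to
$$O\Big(\sqrt{\ln(2KT)}\sum_e\sqrt{n_e}\Big)=O\Big(\sqrt{NK\cdot MT\ln(2KT)}\Big).$$

For the second, let $V_k$ be the current regularized Gram matrix of robot $k$. Theorem 2 of Abbasi-Yadkori et al. (2011) gives widths $O\big(\sqrt{d\ln(2KT)\,X_i^\top V_k^{-1}X_i}\big)$ with the same probability. A robot is used at most once per round, so by their Lemma 11 the quantities $X_i^\top V_k^{-1}X_i$ sum to at most $2d\ln(1+T)$ over its uses. Cauchy–Schwarz over the at most $MT$ pairs played gives the bound.

The regret never exceeds $2MT$, so the failure events contribute at most $2$. ∎

### C.2 Proof of Lemma 1

If $N$ is below an absolute constant, let $G$ join one human to all robots and let $F$ be a uniform edge. The expectation is at most $e/K$, so a large $C_1$ suffices.

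Otherwise put $r=\lceil\ln^{1/3}N\rceil$ and $b=\lfloor N^{1/r}/3\rfloor$, and take $\Gamma$ from Lemma 3. Let $\Gamma^j$ be the bipartite graph with $[3b]^j$ on each side whose edges are the $j$-tuples of edges of $\Gamma$. The graph $\Gamma^0$ is a single edge.

Define a random matching $F^{(j)}\subseteq\Gamma^j$ recursively, starting from $F^{(0)}=\Gamma^0$. Draw $z$ uniformly from $[b]$. For each $e\in F_z$, draw an independent copy $F_e^{(j-1)}$ of $F^{(j-1)}$. Set
$$F^{(j)}=\bigcup_{e\in F_z}\{e\}\times F_e^{(j-1)}.$$
This is a matching of size $a^j$.

To see that it is induced, take an edge of $\Gamma^j$ whose two ends are covered. Its first coordinate $e$ joins two vertices covered by $F_z$, so $e\in F_z$. Since $F_z$ is a matching, the remaining coordinates of both ends are covered by the same copy $F_e^{(j-1)}$. The claim follows by induction.

Let $O_j$ be the overlap of two independent copies of $F^{(j)}$. Then $O_0=1$. With probability $1/b$ the two copies draw the same $z$, and $O_j$ is a sum of $a$ independent copies of $O_{j-1}$. Otherwise $O_j=0$.

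Put $\lambda=1/(2^{r+2}b)$ and $\psi_j=\mathbb Ee^{2\lambda O_j}-1$. Then $\psi_0\le4\lambda$, and
$$\psi_j=\frac{(1+\psi_{j-1})^a-1}{b}\le2\psi_{j-1}\qquad\text{whenever }a\psi_{j-1}\le1.$$
By induction, $\psi_j\le2^{j+2}\lambda\le1/b$ for all $j\le r$. Since $xe^x\le e^{2x}-1$ for $x\ge0$,
$$\mathbb E[O_re^{\lambda O_r}]\le\psi_r/\lambda\le2^{r+2}.$$

Form $G$ from $\lfloor K/N\rfloor$ copies of $\Gamma^r$ that share their humans and have disjoint robots. Let $F$ be $F^{(r)}$ in a uniformly chosen copy. Then $F$ is induced, $m=a^r$, and
$$\mathbb E\big[|F\cap F'|e^{\lambda|F\cap F'|}\big]\le2^{r+3}\frac NK=2^{r+3}\Big(\frac Nm\Big)^2\frac{m^2}{NK}.$$
We have $N\le(6b)^r$ and $\ln b\le(\ln N)/r$. Hence
$$\ln(N/m)=O\big(r+\sqrt{r\ln N}\big),\qquad\ln(1/\lambda)=O\big(r+(\ln N)/r\big).$$
Both are $O(\ln^{2/3}N)$. So for a suitable $C_1$ we have $\rho\ge\max\{1/\lambda,\,2^{r+3}(N/m)^2\}$, which proves the lemma. ∎

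### C.3 Proof of Theorem 1

The upper bound is Proposition 1.

Suppose first that $K<64\rho$. Since $N\le K$, all of $M,N,K$ are then bounded by an absolute constant. Offer a single pair with mean $\pm1/(4\sqrt T)$ in every round. By Pinsker's inequality the two laws are at total variation distance at most $1/2$, so the regret is $\Omega(\sqrt T)$. This suffices. From now on let $K\ge64\rho$.

**The instance.** Take $G$ and $F$ from Lemma 1, and put
$$B=\Big\lceil\frac{64\rho MT}{NK}\Big\rceil,\qquad\Delta=(\rho B)^{-1/2}.$$
Humans covered by $F$ get independent uniform features in $\{-1,1\}$. Robots covered by $F$ get feature $\Delta$. All other features are zero. Since $F$ is induced, the pairs of $G\setminus F$ have mean zero, and the pairs of $F$ have independent means $\pm\Delta$.

In round $t$, draw a fresh uniform set $I_t$ of $M$ humans. Let $G_t$ consist of their pairs in $G$ that have been used fewer than $B$ times.

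**A second-moment bound.** Draw in advance a table $Y$ with $B$ rewards for each pair of $G$. The run is a function of $Y$ and of an independent variable $\omega$, which holds the sets $I_t$ and the learner's randomness. Under $\mathbb P_0$ the table consists of fair coins. Let $\Lambda_F(Y)$ be the likelihood ratio of the table given $F$, averaged over the signs, and put
$$\pi_e(Y)=\mathbb E_F\big[\mathbf 1\{e\in F\}\Lambda_F(Y)\big].$$
For any functions $c_e(Y,\omega)$,
$$\mathbb E\sum_{e\in F}c_e=\mathbb E_0\sum_{e\in G}c_e\pi_e.\tag{1}$$

The ratio $\Lambda_F$ is a product over the pairs of $F$, and each factor has mean one under $\mathbb P_0$. Therefore
$$\mathbb E_0[\Lambda_F\Lambda_{F'}]=\Big(\frac{(1+\Delta^2)^B+(1-\Delta^2)^B}2\Big)^{|F\cap F'|}\le e^{B^2\Delta^4|F\cap F'|/2}.\tag{2}$$
Since $B\Delta^2=1/\rho$, Lemma 1 gives
$$\mathbb E_0\sum_e\pi_e^2=\mathbb E_{F,F'}\big[|F\cap F'|\,\mathbb E_0[\Lambda_F\Lambda_{F'}]\big]\le\frac{\rho m^2}{NK}.\tag{3}$$

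**Few pairs of $F$ reach their quota.** At most $MT/B$ pairs do so in total. Apply (1) to the indicators of these pairs. By Cauchy–Schwarz and (3), the expected number of them in $F$ is at most
$$\sqrt{\frac{MT}B\cdot\frac{\rho m^2}{NK}}\le\frac m8.$$
On average $m/2$ pairs of $F$ are positive, and $I_t$ is independent of the past and of the features. So the expected benchmark in round $t$ is at least $\frac38\Delta Mm/N$.

**The learner rarely plays $F$.** Apply (1) with $c_e=\mathbf 1\{e\in A_t\}$. The matching $A_t$ has at most $M$ pairs, all at humans in $I_t$, and $I_t$ is independent of $Y$. Thus
$$\mathbb E|A_t\cap F|\le\sqrt{M\cdot\frac MN\,\mathbb E_0\sum_e\pi_e^2}\le\frac{Mm}N\sqrt{\frac\rho K}\le\frac{Mm}{8N}.$$

The learner's mean reward in round $t$ is at most $\Delta|A_t\cap F|$. Consequently
$$R_T\ge\frac{\Delta MTm}{4N}\ge\frac{MT}{4\rho^{3/2}\sqrt B}\ge\frac{\min\{MT,\sqrt{MNKT}\}}{48\rho^2},$$
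where the last step uses $B\le\max\{1,128\rho MT/(NK)\}$. ∎

### C.4 Proof of Lemma 2

Let $e_s$ be the $s$-th query and $H_s=\{e_1,\dots,e_s\}$. All processes are held constant once the procedure stops. For an edge set $E$, let $\partial E$ be its set of vertices of odd degree. For $S\subseteq V$, define
$$Z_S(s)=\sum_{E\subseteq H_s,\ \partial E=S}\ \prod_{e\in E}\Delta\xi_e,\qquad W_S(s)=\sum_{E\subseteq H_s,\ \partial E=S}w^{|E|}.$$
Let $\bar Z_S$ and $\bar W_S$ be the same sums without the term $E=\emptyset$. Expanding $\Lambda=\mathbb E_\sigma\prod_{\{u,v\}\in H}(1+\Delta\xi_{\{u,v\}}\sigma_u\sigma_v)$ shows that, at the final time, $\Lambda-1=\bar Z_\emptyset$ and $W=\bar W_\emptyset$.

Separating the sets $E$ that contain $e_s$ gives
$$\begin{aligned}\bar Z_S(s)-\bar Z_S(s-1)&=\Delta\xi_{e_s}Z_{S\triangle e_s}(s-1),\\ \bar W_S(s)-\bar W_S(s-1)&=w\,W_{S\triangle e_s}(s-1).\end{aligned}\tag{4}$$
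So under $\mathbb P_0$, the process $\bar Z_S$ is a martingale and $\bar W_S$ is predictable and nondecreasing. Also $\bar Z_S=0$ whenever $\bar W_S=0$.

Put $p=4\ln\nu$ and
$$r_S(s)=\max_{s'\le s}\frac{\bar Z_S(s')^2}{\bar W_S(s')}.$$
We show by induction on $s$ that $\|r_S(s)\|_p\le1$ for every $S$. The lemma follows from the case $S=\emptyset$. The claim is trivial for $s=0$.

Fix $S$ and $s\ge1$. Let $J=1+\max_er_{S\triangle e}(s-1)$, where $e$ ranges over all pairs. A maximum of $n$ nonnegative variables has $L^p$ norm at most $n^{1/p}$ times the largest of their norms. The induction hypothesis therefore gives
$$\|J\|_p\le1+\nu^{2/p}<3.$$

For every pair $e$ and every $s'<s$,
$$Z_{S\triangle e}(s')^2\le J\,W_{S\triangle e}(s').\tag{5}$$
This is immediate if $S\triangle e\ne\emptyset$. Otherwise it follows from $(1+\bar Z)^2\le(1+\bar Z^2/\bar W)(1+\bar W)$.

For an integer $j$, let $D^{(j)}$ be the martingale that keeps only those increments of $\bar Z_S$ at times $s'\le s$ with $\bar W_S(s')\le2^j$. This condition is predictable. By (4) and (5), the squared increments of $D^{(j)}$ sum to at most $2^jJ\Delta^2/w$. So (I1) gives
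$$\Big\|2^{-j}\max_{s'\le s}D^{(j)}(s')^2\Big\|_p\le12p^2\Delta^2/w.$$

If $\bar W_S(s')\in(2^{j-1},2^j]$, then $\bar Z_S(s')=D^{(j)}(s')$, because $\bar W_S$ is nondecreasing. There are at most $\nu^2/2$ queries and $w\ge1/\nu$. So the positive values of $\bar W_S$ lie in $[\nu^{-\nu^2/2},2^{\nu^2/2}]$, and at most $\nu^4$ values of $j$ are relevant. Hence
$$\|r_S(s)\|_p\le\nu^{4/p}\cdot2\cdot12p^2\Delta^2/w=\frac{24e}{100}<1,$$
since $w=100p^2\Delta^2$. ∎

### C.5 Proof of Theorem 2

It suffices to prove the bound $N\tau^{3/4-3\eta}$ for $\eta\in(0,1/4)$.

**Parameters.** Given an integer $q$, put $h=q^5$. Let $g_0$ be the least even integer with $2^{g_0}\ge2h$, and put $g=\lceil(g_0+2)/\eta\rceil$. Since $g=O(\eta^{-1}\ln q)$, we can fix $q$ so large that
$$q^\eta\ge3\qquad\text{and}\qquad q^g<2^{h-1}.\tag{6}$$
Let $r$ be the largest integer with $L:=q^r\le\tau/2$. Below, $o(1)$ refers to $r\to\infty$ with $\eta$ fixed, uniformly over policies. Put
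$$n=3^{rh},\qquad D=r(h-1),\qquad m=3^D,$$
$$\beta=11\sqrt L\ln m,\qquad w=\frac1{3\beta L^\eta},\qquad\Delta=\frac{\sqrt w}{40\ln(2m)}.$$
For large $r$ we have $w\in[1/(2m),1]$. We also have $\Delta\ge L^{-1/4-\eta}$, because $\ln m=O_\eta(\ln L)$.

Take $C_\eta\ge h$, so that $n\le L^h\le N$. Form $\lfloor N/n\rfloor$ disjoint blocks, each with $n$ humans and $n$ robots. The blocks are generated independently, and no pair between different blocks is ever available.

Time consists of $L$ *sweeps* of $\lceil N/M\rceil$ rounds each, and every human appears once per sweep. This takes at most $T$ rounds. Any remaining rounds are empty. Regret adds over the blocks, so we analyze one block and treat the others as part of the learner's randomness.

**Step 1: The schedule.** Identify the humans of the block with $\mathbb Z_3^{[r]\times[h]}$, and likewise the robots. A *type* is a vector $z\in[h]^r$.

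For each sweep $s$ and human $x$, draw $\phi_{s,x}$ independently and uniformly from $\{-1,1\}^{[r]\times[h]}$. Let $\phi^z_{s,x}$ be this array with the entries $(l,z_l)$, $l\in[r]$, set to zero. The pair $(x,x+\phi^z_{s,x})$ is the *candidate of type $z$* for $(s,x)$. A candidate pair determines its type through the zeros of this difference.

A candidate from sweep $s$ is *withheld* if it lies on a cycle of length less than $g$ among the candidates of its type from sweeps $1,\dots,s$. A repeated pair counts as a cycle of length two. Every other candidate is available when its human appears in sweep $s$.

The available pairs of each type thus form a simple graph with no cycle shorter than $g$. The schedule does not depend on the learner, and its first $s$ sweeps depend only on the arrays $\phi$ from those sweeps.

**Step 2: The features.** Draw a uniform type $z^*$, independently of the schedule, and let
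$$S^*=\{x:x_{l,z_l^*}=0\text{ for all }l\},\qquad|S^*|=m.$$
Give each human and each robot in $S^*$ its own independent uniform sign $\sigma$. Such a human has feature $\sigma$, such a robot has feature $\Delta\sigma$, and all other features are zero.

A candidate has both ends in $S^*$ exactly when it has type $z^*$ and its human is in $S^*$. Call these candidates *planted*. Only they have nonzero means.

Identify $S^*$ with $\mathbb Z_3^D$. The planted candidate for $(s,x)$ ends at robot $y$ with probability $P(x,y)$, where $P$ is the matrix of Lemma 4. These draws are independent over $(s,x)$. Let $U=\begin{pmatrix}0&P\\P&0\end{pmatrix}$. By Lemma 4(i),
$$\|U\|=1,\qquad\operatorname{tr}(U^2)=2m\,2^{-D},\qquad\operatorname{tr}(U^{g_0})\le2(1+1/h)^{rh}\le2L.\tag{7}$$

**Step 3: The benchmark.** Fix a sweep and condition on the signs. For a robot $y\in S^*$, let $p_y\le1$ be the sum of $P(x,y)$ over the humans $x$ whose pair with $y$ has positive mean. Then $y$ receives a positive planted candidate with probability at least $1-e^{-p_y}\ge p_y/2$, and $\mathbb Ep_y=1/2$. Each human has only one planted candidate. So keeping one positive candidate per robot gives a matching of expected size at least $m/4$.

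For even $\ell$, the expected number of $\ell$-cycles among planted candidates is at most $L^\ell\operatorname{tr}(U^\ell)\le L^\ell\operatorname{tr}(U^2)$. A cycle of type $z^*$ through $S^*$ stays in $S^*$. By (6) and (7), the expected number of withheld planted candidates is therefore at most
$$2g^2m\,(q^g/2^{h-1})^r=o(m).$$
Hence the expected benchmark of the block, summed over all rounds, is at least
$$\big(\tfrac14-o(1)\big)\Delta mL.\tag{8}$$

**Step 4: The learner's graph under the null.** Let $\mathbb P_0$ be the law in which all rewards in this block are fair coins. Let $H$ be the set of planted pairs that the learner plays, and let $A_H$ be its adjacency matrix.

Under $\mathbb P_0$ the run is independent of $z^*$. At most $nL$ pairs are played in the block, and there are $h^r=L^5$ types. Since $n=3^rm\le Lm$,
$$\mathbb E_0|H|\le nL/L^5\le mL^{-3}.$$
So $|H|\le mL^{-2}$ with $\mathbb P_0$-probability $1-o(1)$.

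Let $Q$ be the $m\times m$ matrix that counts the planted candidates over all sweeps. Then $Q-LP$ is a sum of independent centered matrices of norm at most $2$, one for each $(s,x)$. Both variance parameters in (I2) are at most $L$, because $P$ is doubly stochastic. Hence $\|Q-LP\|\le10\sqrt L\ln m$ with probability $1-o(1)$.

On these two events, the biadjacency matrix of $H$ is dominated entrywise by at most $mL^{-2}$ rows of $Q$. Lemma 4(ii) then gives
$$\|A_H\|\le L\cdot L^{-1/2}+10\sqrt L\ln m\le\beta.\tag{9}$$

**Step 5: Counting cycles.** Let $c_\ell$ be the number of $\ell$-cycles in $H$. It is zero for $\ell<g$. We claim that, for $\ell\ge g$,
$$\mathbb E_0\big[c_\ell\,\mathbf 1\{\|A_H\|\le\beta\}\big]\le2L^{g_0+1}(3\beta)^\ell.\tag{10}$$

Write a cycle as a sequence of distinct vertices. Sort its edges by sweep, and let $s_0$ be the sweep of the $g_0$-th latest edge. Call a position in the cycle *early*, *current* or *late* according as the sweep of its edge is less than, equal to or greater than $s_0$. Fewer than $g_0$ positions are late, and at least $g_0$ are current or late.

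A *pattern* records $s_0$, the label of each position, and the sweep of each late position. There are at most $3^\ell L^{g_0}$ patterns.

Fix a pattern, and condition on $z^*$ and on everything before sweep $s_0$. Let $A'$ be the adjacency matrix of the planted pairs played before $s_0$. The event $\|A_H\|\le\beta$ implies $\|A'\|\le\beta$, and the latter is determined by the conditioning.

For a vertex sequence to be a cycle with this pattern, its early edges must be edges of $A'$. Each other edge $\{u,v\}$ must be the planted candidate of its human in a prescribed sweep $s\ge s_0$, which has conditional probability $U(u,v)$. These events are independent unless two of them concern the same human and sweep, in which case they are incompatible.

Now sum over all vertex sequences, distinct or not. The conditional expected number of cycles with this pattern is at most the trace of a product of $\ell$ matrices, with $A'$ at the early positions and $U$ elsewhere. When $\|A'\|\le\beta$, (I3) and (7) bound this trace by $2L\beta^\ell$. Summing over the patterns proves (10).

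Put $\Sigma=\sum_\ell c_\ell w^\ell$. Since $3\beta w=L^{-\eta}\le1/2$ and $\eta g\ge g_0+2$,
$$\mathbb E_0\big[\Sigma\,\mathbf 1\{\|A_H\|\le\beta\}\big]\le4L^{g_0+1-\eta g}\le4/L.$$
Together with (9), this gives $\Sigma\le L^{-1/2}$ with $\mathbb P_0$-probability $1-o(1)$.

Every even edge set is an edge-disjoint union of cycles. So, with the same probability, the quantity $W$ of Lemma 2 satisfies
$$W\le\prod_{\text{cycles }C\subseteq H}(1+w^{|C|})-1\le e^\Sigma-1\le2L^{-1/2}.\tag{11}$$

**Step 6: Change of measure.** Condition on $z^*$, the whole schedule, the learner's randomness, and pre-drawn rewards for all pairs that are not planted. These have the same law under $\mathbb P$ and $\mathbb P_0$, and they are independent of the signs. The learner is now a deterministic procedure that queries distinct pairs on $2m$ vertices. The queries within a round may be put in any fixed order.

Lemma 2 and Markov's inequality give $(\Lambda-1)^2\le L^{1/4}W$ with $\mathbb P_0$-probability $1-o(1)$. By (11), $\Lambda\ge1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. Therefore
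$$\mathbb P\big(|H|\le mL^{-2}\big)=\mathbb E_0\big[\Lambda\,\mathbf 1\{|H|\le mL^{-2}\}\big]=1-o(1).$$
Since $|H|\le mL$ always, the learner's expected reward in the block is at most $\Delta\,\mathbb E|H|=o(\Delta mL)$.

**Step 7: Summing over blocks.** By (8), each block contributes regret at least $\Delta mL/5$ for large $r$. By (6), $m=n3^{-r}\ge nL^{-\eta}$. Hence
$$R_T\ge\frac N{2n}\cdot\frac{\Delta mL}5\ge\frac N{10}L^{3/4-2\eta}.$$
Finally, $L\ge\tau/(2q)$, so $R_T\ge N\tau^{3/4-3\eta}$ once $C_\eta$ is large enough. ∎

### C.6 Proof of Theorem 3

Let $K$ be large, put $b=\lfloor K/3\rfloor$, and take $F_1,\dots,F_b$ from Lemma 3. The family consists of all subsets of the individual matchings $F_z$. Say that a round *uses* $z$ if the learner plays a nonempty subset of $F_z$. Put
$$B=\lceil4T/b\rceil\le5T/b\le T/2,\qquad\Delta^2=\frac1{2B\sqrt a}.$$

With fair-coin rewards, some $z$ is used at most $T/b$ times in expectation. It is therefore used at most $B$ times with probability at least $3/4$.

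Give the humans covered by this $F_z$ independent uniform signs as features, give its robots the feature $\Delta$, and set all other features to zero. Since $F_z$ is induced, every other permitted pair has mean zero.

The event that $z$ is used at most $B$ times is determined by a table of $B$ rewards for each pair of $F_z$, together with randomness whose law has not changed. By the computation in (2), the $\chi^2$-divergence of this table from fair coins is at most
$$e^{aB^2\Delta^4/2}-1=e^{1/8}-1.$$
The total variation distance is thus below $0.2$, and the event still has probability at least $0.55$.

With probability at least $0.95$, at least $a/4$ of the signs are positive. When both events occur, at least $T/2$ rounds each lose at least $\Delta a/4$. Hence
$$R_T\ge\frac{\Delta aT}{16}=\Omega\big(a^{3/4}\sqrt{bT}\big)=K^{5/4-o(1)}\sqrt T.\qquad∎$$
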